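\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\assume}[1]{\medskip\noindent ASSUMPTION #1:}

\begin{document}

\title{\large Continuous Endogenous Variables in Weakly Separable\\
Multiple Index Models: Generic Identification with a Discrete Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a weakly separable model in which $p$ continuous endogenous treatments and $k$ continuous exogenous covariates affect an outcome through $J$ unknown indices. The outcome has $M+1$ categories, its disturbance has arbitrary dimension, and the only instrument takes $L$ values. All functions are smooth and nonparametric, $J$ is known, and the first stage supplies a control variable. For a generic outcome equation, the marginal effects of the treatments are identified on every open set of regressor values if and only if $k>J$, $LM>J$, and the controls for the different instrument values have no common factor on any open set. The number of treatments enters neither inequality. Thus two covariates and a binary instrument can identify the effects of any number of endogenous regressors in a single index binary response model. The instrument must be excluded from the indices, but it may otherwise affect the outcome and be correlated with the disturbances. When the outcome probabilities can be inverted for the indices, we give a necessary and sufficient rank condition on observables. Under support and Lipschitz conditions, a chained matching estimator then converges at the uniform rate of the reduced form. Finally, if $k>J$ and $(L-1)(M-p+1)\ge J$, marginal effects are generically identified even when the first stage is an unknown invertible map, so that neither equation has to be monotone.
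\end{abstract}

\section{Introduction}

Consider a triangular system in which a vector of continuous treatments reaches the outcome through several indices:
\begin{align}
Y&=g\big(v_1(X,D),\dots,v_J(X,D),Z,\varepsilon\big),\label{out}\\
D&=h(X,Z,U).\label{first}
\end{align}
The treatment $D\in\R^p$ is endogenous, the covariates $X\in\R^k$ are continuous and exogenous, and $Z\in\{1,\dots,L\}$. The function $g$ and the index vector $v=(v_1,\dots,v_J)$ are unknown. The disturbance $\varepsilon$ has any dimension and may depend on $U\in\R^p$, and $h$ is invertible in $U$. The outcome takes values in $\{0,1,\dots,M\}$. A continuous outcome is put in this form by choosing $M$ cutoffs.

We call $Z$ an instrument because it is excluded from $v$. It may enter $g$, and it may be correlated with $(\varepsilon,U)$. It can therefore label regions or periods that share the indices and nothing else. A \emph{valid} instrument, one that is absent from $g$ and independent of $(\varepsilon,U)$, is a special case.

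For a dummy treatment, Vytlacil and Yildiz (2007) showed that weak separability identifies average effects, because a change in treatment can be matched with a change in covariates that has the same effect on the index. Chen, Khan and Tang (2020) match outcome distributions instead of means. This lets them handle several indices and replace monotonicity by an invertibility condition. These papers suggest a broader question: how far can weak separability substitute for variation in the instrument? The question is hardest when the treatment is continuous and the instrument is discrete. Given $X$ and $U$, the instrument then moves $D$ among only $L$ points of $\R^p$.

Existing answers for that case restrict the outcome equation in other ways. The general control function approach of Imbens and Newey (2009) needs continuous instruments to recover marginal effects. Blundell and Powell (2004) impose a linear index, and Newey, Powell and Vella (1999) an additive error. Masten and Torgovitsky (2016) and Newey and Stouli (2021) allow discrete instruments when the outcome is linear in known functions of the treatment. Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) obtain nonparametric identification from a binary instrument. They need no covariates, but the outcome must be strictly monotone in a scalar error, which rules out discrete outcomes.\footnote{Gunsilius (2023) extends their fixed point argument to multivariate first stages. Ishihara (2021) gives bounds when their crossing condition fails.} Two papers are closer to this one in their source of variation. Caetano and Escanciano (2021) use interactions between covariates and a single instrument to identify several effects, under separability between the treatment and the covariates. Bruneel-Zupanc and Beyhum (2024) combine a variable that is excluded but not exogenous with one that is exogenous but not excluded.

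Our main result, Theorem \ref{main}, answers the question for smooth generic outcome equations. Fix any first stage that delivers the control variable $U$. Marginal effects are identified on every open set of regressor values if and only if
\begin{equation}
k>J,\qquad LM>J,\label{order}
\end{equation}
and a relevance condition on the first stage holds. For an additive first stage, relevance says that every linear combination of the treatments has some interaction between $X$ and $Z$ in its conditional mean. The inequalities do not involve $p$. They also allow $M<J$, so a binary outcome may have several indices although its probability cannot be inverted for them. They are unchanged if the instrument is known to be valid.

The idea is easiest to see when the outcome probabilities can be inverted. With one more covariate than there are indices, one can move $X$ so that both the control and the indices stay fixed. Such moves are observable, since they leave the outcome distribution unchanged. Each value of $Z$ gives a different move, and in general the moves do not commute. By alternating two of them one can reach treatment values in all $p$ directions without changing the indices. A single match is thus replaced by a chain of matches. When $M<J$, matches are not directly observable. We then use a count of Taylor coefficients, of the kind associated with Hilbert's (1902) thirteenth problem.

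Section \ref{sec:id} proves these results, and Section \ref{sec:ex} gives examples. Section \ref{sec:ext} drops the requirement that the control variable be known. Section \ref{sec:est} turns the chain of matches into an estimator.

\section{Identification}\label{sec:id}

Write $\omega=(x,d)$ and $n=k+p$, and let $\nabla$ denote the Jacobian with respect to $\omega$. Smooth means infinitely differentiable, and open sets are nonempty. Let $r_z(x,\cdot)$ be the inverse of $h(x,z,\cdot)$, so that $U=r_Z(X,D)$. For $c\in\R^J$ define
\[
K_z(c,u)=\big(\Pr\{g(c,z,\varepsilon)=j\mid U=u,Z=z\}\big)_{j=1}^M .
\]
The potential outcome at dose $d'$ is $Y_{d'}=g(v(X,d'),Z,\varepsilon)$. Conditioning on $(X,D,Z)$ is the same as conditioning on $(X,U,Z)$. Hence, when $X$ is exogenous,
\begin{equation}
\mu_z(d'\mid\omega)\equiv\big(\Pr\{Y_{d'}=j\mid X=x,D=d,Z=z\}\big)_{j=1}^M=K_z\big(v(x,d'),r_z(\omega)\big).\label{cf}
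\end{equation}
The data reveal this function at $d'=d$:
\begin{equation}
m_z(\omega)\equiv\mu_z(d\mid\omega)=K_z\big(v(\omega),r_z(\omega)\big).\label{red}
\end{equation}
Our first target is the $M\times p$ matrix of marginal effects
\[
\theta_z(\omega)\equiv\partial_{d'}\mu_z(d'\mid\omega)\big|_{d'=d}=\partial_cK_z\,\partial_dv ,
\]
which is the local average response of Altonji and Matzkin (2005). It differs from the observed slope by a selection term:
\begin{equation}
\partial_dm_z=\theta_z+\partial_uK_z\,\partial_dr_z.\label{dec}
\end{equation}
Finite changes in the dose are treated at the end of the section. We use the following assumptions.

\assume{A-1} $X$ is independent of $(\varepsilon,U)$ given $Z$. Each $h(x,z,\cdot)$ is invertible, $r_z$ is smooth, and $\partial_dr_z$ is nonsingular.

\assume{A-2} Each value of $Z$ has positive probability. Given any of them, $(X,D)$ has a positive density on an open set $\Omega\subset\R^n$.

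\assume{A-3} The number $J$ is known. The functions $v$ and $K_1,\dots,K_L$ are smooth, and $K_z$ gives positive probability to all $M+1$ categories.

\assume{A-4} The functions $r_z$ are known from the first stage.

\medskip
A-4 holds if $D=\pi_Z(X)+U$ with $E(U\mid Z)=0$. It also holds if each $D_i$ is strictly increasing in its own scalar error, in which case the controls are conditional ranks (Imbens and Newey, 2009). The model places no further restriction on $K=(K_z)_z$. Any such $K$ is obtained by taking $\varepsilon=(U,\nu)$ with $\nu$ an independent uniform variable.

A \emph{common factor} on an open set is a function $\zeta(\omega)$ with $\nabla\zeta\ne0$ that can be written there as $\chi_z(r_z(\omega))$, with $\chi_z$ smooth, for every $z$. The relevance condition rules this out.

\assume{A-5} There is no common factor on any open subset of $\Omega$.

\medskip
A-5 involves only the first stage, and it implies $L\ge2$. It is a local relative of the measurable separability condition in Florens, Heckman, Meghir and Vytlacil (2008).

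A pair $(\tilde v,\tilde K)$ satisfying A-3 is a \emph{rival on} an open set $O\subset\Omega$ if it gives the same functions $m_z$ on $O$. We say that $\theta$ is \emph{identified on} $O$ if every rival on $O$ has the same $\theta_1,\dots,\theta_L$ there.

A property holds for \emph{generic} $(v,K)$ if there is an integer $q$ for which the following is true. Start from any $(v,K)$ satisfying A-3. Add polynomials of degree at most $q$ to the components of $v$ and to the log odds of each $K_z$. Then the property holds for Lebesgue almost every vector of coefficients. This is prevalence in the sense of Hunt, Sauer and Yorke (1992). Only the true structure has to be generic. Its rivals are arbitrary.

\begin{theorem}\label{main}
Fix the first stage and maintain A-1 to A-4.
\begin{enumerate}
\item[(i)] Suppose $k>J$, $LM>J$ and A-5 holds. Then for generic $(v,K)$, $\theta$ is identified on every open subset of $\Omega$. Moreover, every rival satisfies $\ker\nabla v\subset\ker\nabla\tilde v$ wherever $\nabla v$ has rank $J$.
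\item[(ii)] If any of these three conditions fails, then for generic $(v,K)$ there is an open subset of $\Omega$ on which $\theta$ is not identified.
\item[(iii)] Suppose $r_1(\omega),\dots,r_L(\omega)$ are distinct on a dense subset of $\Omega$. Then (i) and (ii) also hold with a valid instrument, that is, when $K_1=\dots=K_L$ is imposed on the true structure, its perturbations and its rivals.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. For $i\le k$, let $T_{z,i}$ be the vector field that changes $x_i$ and adjusts $d$ so as to hold $r_z$ fixed:
\[
T_{z,i}=\frac{\partial}{\partial x_i}-\big[(\partial_dr_z)^{-1}\partial_{x_i}r_z\big]\cdot\frac{\partial}{\partial d}.
\]
For each $z$ these fields span $\ker\nabla r_z$. The bracket of two vector fields is $[T,T']=TT'-T'T$. If $T$ and $T'$ annihilate a function, so does their bracket.

\begin{lemma}\label{brackets}
Under A-5, the iterated brackets of at most $p+1$ of the fields $T_{z,i}$ span $\R^n$ on a dense open subset of $\Omega$.
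\end{lemma}

\begin{proof}
Let $\mathcal T_j(\omega)$ be the span of the brackets of at most $j$ fields. Every open set has an open subset on which $\mathcal T_1,\dots,\mathcal T_{p+1}$ have constant dimensions. Suppose $\mathcal T_{p+1}\ne\R^n$ on such a subset. The $p+1$ dimensions then lie between $k$ and $k+p-1$, so $\mathcal T_j=\mathcal T_{j+1}$ for some $j\le p$. By the Jacobi identity, $\mathcal T_j$ is closed under brackets. The Frobenius theorem gives a local function $\zeta$ with $\nabla\zeta\ne0$ that all the $T_{z,i}$ annihilate. It is locally a function of each $r_z$, which contradicts A-5.
\end{proof}

The \emph{$q$-jet} of a function at a point is the vector of its derivatives there of orders $0$ to $q$. For a scalar function of $n$ variables it has $\binom{q+n}{n}$ entries. The next lemma rests on the fact that functions of fewer variables have far fewer entries.

Consider $N+1$ equations in two unknown smooth maps $y,\tilde y:\R^n\to\R^N$. The equations involve finitely many \emph{outer functions}, which are smooth but unspecified. Each outer function has fewer than $n$ arguments. Each argument is either a component of $(y,\tilde y)$ or a prescribed smooth function of $\omega$. Each equation is a prescribed polynomial in $\nabla y$, $\nabla\tilde y$, the outer functions and their derivatives, with coefficients that are prescribed smooth functions of $\omega$. A solution near $\omega_0$ is \emph{nondegenerate} if, for some $i$, the Jacobian of the equations with respect to $\partial(y,\tilde y)/\partial\omega_i$ has rank $N+1$ at $\omega_0$.

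\begin{lemma}\label{count}
For all $q$ above a threshold that does not depend on $\omega_0$, there is a proper algebraic set that contains the $q$-jet of $y$ at $\omega_0$ for every nondegenerate solution and every choice of outer functions.
\end{lemma}

\begin{proof}
There are finitely many choices of $i$ and of a nonzero minor, so fix one. Split $(y,\tilde y)$ into $w$, the $N+1$ components in the minor, and $w'$, the other $N-1$. Apply $\partial^\alpha$ to the equations at $\omega_0$, where $1\le|\alpha|\le q-1$. The result is linear in $\partial^\alpha\partial_iw$, with an invertible coefficient matrix. Any other derivative of $w$ that appears has lower order, or has the same order and fewer differentiations in $\omega_i$.

Induct on the order, and within each order on the number of differentiations in $\omega_i$. This shows that the $q$-jet of $(y,\tilde y)$ is a fixed rational function of four groups of numbers:
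\begin{itemize}
\item the $q$-jet of $w'$, which has $(N-1)\binom{q+n}{n}$ entries;
\item the $1$-jet of $w$;
\item the derivatives of $w$ of order at most $q$ that do not involve $\omega_i$;
\item the jets of the outer functions, of order $q$ plus a constant.
\end{itemize}
The last three groups have $O(q^{n-1})$ entries. For large $q$ the total is below $N\binom{q+n}{n}$, the number of entries in the $q$-jet of $y$. A rational map into a space of higher dimension takes values in a proper algebraic set.
\end{proof}

An equation that contains no derivatives of $(y,\tilde y)$ will always be differentiated in $\omega_i$ before the lemma is applied. Its row in the Jacobian is then its gradient with respect to $(y,\tilde y)$.

\begin{lemma}\label{nonid}
Suppose that near $\omega_0$ a function $\zeta$ equals $\chi_z(v,r_z)$ for every $z$, with $\chi_z$ smooth. If $\partial_u\chi_1\ne0$ and $\partial_cK_1\ne0$ at $(v(\omega_0),r_1(\omega_0))$, then $\theta$ is not identified on small neighborhoods of $\omega_0$.
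\end{lemma}

\begin{proof}
We may take each $\chi_z$ to be supported in a small neighborhood of $(v(\omega_0),r_z(\omega_0))$. Choose $a\in\R^J$ with $\partial_cK_1a\ne0$. For small $t\neq0$, the map $c\mapsto c+t\chi_z(c,u)a$ is a diffeomorphism of $\R^J$ for every $u$. Define
\[
\tilde v=v+t\zeta a,\qquad \tilde K_z\big(c+t\chi_z(c,u)a,\,u\big)=K_z(c,u).
\]
This is a rival near $\omega_0$. Differentiation gives $(1+t\,\partial_c\chi_1a)\,\partial_c\tilde K_1a=\partial_cK_1a\ne0$, and therefore
\[
\partial_uK_1-\partial_u\tilde K_1=t\,(\partial_c\tilde K_1a)\,\partial_u\chi_1\ne0 .
\]
By \eqref{dec}, $\tilde\theta_1(\omega_0)\ne\theta_1(\omega_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (i).} Let $(\tilde v,\tilde K)$ be a rival on $O$. For free variables $c,\tilde c\in\R^J$, put
\[
E_z(\omega,c,\tilde c)=K_z(c,r_z(\omega))-\tilde K_z(\tilde c,r_z(\omega)).
\]
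Stack these into $E\in\R^{LM}$. It vanishes on the \emph{graph} $\{(\omega,v(\omega),\tilde v(\omega)):\omega\in O\}$. Let $E^\circ$ be its first $J$ components, and let $\delta=\det\partial_cE^\circ$.

An \emph{expression} is a polynomial in the derivatives of the $K_z$ at $(c,r_z(\omega))$ and of the $\tilde K_z$ at $(\tilde c,r_z(\omega))$, whose coefficients are smooth functions of $\omega$ determined by the first stage. The components of $E$ are expressions, and so are those of
\[
G_{z,i}=\operatorname{adj}(\partial_cE^\circ)\,T_{z,i}E^\circ ,
\]
where $T_{z,i}$ acts on $\omega$ with $(c,\tilde c)$ fixed. If $F$ is an expression and $a$ is a coordinate of $(\tilde c,\omega)$, then
\[
\Lambda_aF=\det\frac{\partial(E^\circ,F)}{\partial(c,a)}
\]
is again an expression. Set $\ell=LM(p+1)$. Let $\mathcal F$ consist of the components of $E$ and of the $G_{z,i}$, and of everything obtained from them by at most $\ell$ operations $\Lambda_a$. As a list of formal polynomials, $\mathcal F$ is finite and depends on neither structure.

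Call a point $\omega$ \emph{good} if three conditions hold there.
\begin{enumerate}
\item[(a)] For each $F\in\mathcal F$, the $q$-jet of $v$ avoids the set that Lemma \ref{count} assigns to the system $E^\circ=0$, $F=0$. Here $N=J$ and $(y,\tilde y)=(v,\tilde v)$. The outer functions are the $K_z$ and $\tilde K_z$. They have $J+p<n$ arguments because $k>J$.
\item[(b)] No minor of the stacked $LM\times J$ matrix $\big(\partial_cK_z(v,r_z)\big)_z$ is zero.
\item[(c)] The $\ell$-jets of the $K_z$ at $(v,r_z)$ avoid a semialgebraic null set, defined in Step 2, that depends only on $\omega$ and the first stage.
\end{enumerate}
Fix a countable dense subset of $\Omega$ and take $q\ge\ell$ large. At each of its points, (a) holds for almost every perturbation of $v$. Given $v$, the map from the coefficients of the log odds to the $\ell$-jets of the $K_z$ is a submersion. So (b) and (c) hold for almost every perturbation of $K$. By Fubini's theorem, good points are dense for generic $(v,K)$. Goodness does not depend on the rival.

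By (b), the set $O'\subset O$ over which $\delta\ne0$ on the graph is open and dense in $O$, and it contains the good points of $O$. Near the point of the graph over $\omega_0\in O'$, solve $E^\circ=0$ for $c=\Phi(\tilde c,\omega)$. Then
\[
v(\omega)=\Phi(\tilde v(\omega),\omega).
\]
We shall show that $\partial_\omega\Phi=0$ on the graph. For an expression $F$, write $F^\flat(\tilde c,\omega)=F(\omega,\Phi(\tilde c,\omega),\tilde c)$. Implicit differentiation and the Schur complement formula give
\begin{equation}
(\Lambda_aF)^\flat=\delta^\flat\,\partial_aF^\flat,\qquad G_{z,i}^\flat=-\delta^\flat\,T_{z,i}\Phi .\label{schur}
\end{equation}

\emph{Step 1: identities on the graph hold to high order off the graph.}
Suppose $F\in\mathcal F$ vanishes on the graph over $O'$. At a good point, (a) implies that the Jacobian of $(E^\circ,F)$ in $(c,\tilde c)$ has rank at most $J$. Hence $\Lambda_aF=0$ there for every coordinate $a$ of $\tilde c$. By continuity this holds on the graph over all of $O'$, and so $\partial_{\tilde c}F^\flat=0$ on the graph. Differentiating $F^\flat(\tilde v(\omega),\omega)=0$ now gives $\partial_\omega F^\flat=0$ on the graph. Thus every $\Lambda_aF$ vanishes on the graph over $O'$.

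Repeating the argument and using \eqref{schur}, we reach the following conclusion. If a component $F$ of $E$ or of $G_{z,i}$ vanishes on the graph over $O'$, then the $\ell$-jet of $F^\flat$ is zero at $(\tilde v(\omega_0),\omega_0)$ for every $\omega_0\in O'$.

Apply this to $E$ and hold $\tilde c$ at $\tilde v(\omega_0)$. Put $\phi(\omega)=\Phi(\tilde v(\omega_0),\omega)$ and $\kappa_z(u)=\tilde K_z(\tilde v(\omega_0),u)$. Then $\phi(\omega_0)=v(\omega_0)$ and
\begin{equation}
K_z\big(\phi(\omega),r_z(\omega)\big)=\kappa_z\big(r_z(\omega)\big)+O\big(|\omega-\omega_0|^{\ell+1}\big),\qquad z=1,\dots,L.\label{formal}
\end{equation}

\emph{Step 2: $T_{z,i}\phi(\omega_0)=0$ at good points.}
Fix $z$ and $i$. Restrict \eqref{formal} to the plane through $\omega_0$ with coordinates $(x_i,d)$, which has dimension $p+1$. Let $Q=\binom{\ell+p+1}{p+1}$. Consider all $\ell$-jets of $K$, $\kappa$ and the restricted $\phi$ that satisfy (b), the restricted equations, $\phi(\omega_0)=v(\omega_0)$ and $T_{z,i}\phi(\omega_0)\ne0$. They form a semialgebraic set. We bound its dimension by choosing the jets in turn.\footnote{The dimension of a semialgebraic set is at most the dimension of its image under a projection plus the largest dimension of a fiber. Projections are semialgebraic and do not raise dimension. See Bochnak, Coste and Roy (1998).}

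First choose the jets of $K_{z'}$ for $z'\ne z$. Next choose those of $\kappa_1,\dots,\kappa_L$, which have $LM\binom{\ell+p}{p}$ entries. By (b) and the implicit function theorem, the equations for $z'\ne z$ determine the jets of $\min\{J,(L-1)M\}$ components of $\phi$ from the others. Since $J<LM$, at most $M-1$ components remain. They contribute at most $(M-1)Q$ entries.

It remains to choose the jet of $K_z$. On the plane, $\nabla r_z$ has rank $p$ and its kernel is spanned by $T_{z,i}$. Since $T_{z,i}\phi(\omega_0)\ne0$, the map $(\phi,r_z)$ is an immersion at $\omega_0$. Composition with an immersion is a surjective linear map on $\ell$-jets. The equation for $z$ therefore confines the jet of $K_z$ to an affine subspace of codimension $MQ$.

Hence the jets of $K$ that occur form a set of codimension at least
\[
Q-LM\binom{\ell+p}{p}=\binom{\ell+p}{p}\Big(\frac{\ell+p+1}{p+1}-LM\Big)>0 .
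\]
Translating $c$ shows that this set does not depend on $v(\omega_0)$. The union of these sets over $(z,i)$ is the null set in (c). So $T_{z,i}\phi(\omega_0)=0$ for all $(z,i)$ when $\omega_0$ is good.

\emph{Step 3: brackets.}
By Step 2, \eqref{schur} and continuity, each $G_{z,i}$ vanishes on the graph over $O'$. By Step 1, the $\ell$-jet of $T_{z,i}\phi$ is zero at $\omega_0$ for every $\omega_0\in O'$. Since $\ell\ge p$, every bracket of at most $p+1$ fields annihilates $\phi$ at $\omega_0$. Lemma \ref{brackets} gives $\nabla\phi(\omega_0)=0$ for $\omega_0$ in a dense subset of $O$.

Differentiating \eqref{formal} at such a point yields $\partial_uK_z\nabla r_z=\partial_u\tilde K_z\nabla r_z$. By continuity this holds on $O$, and \eqref{dec} gives $\tilde\theta=\theta$.

Differentiating \eqref{red} now gives $\partial_cK_z\nabla v=\partial_c\tilde K_z\nabla\tilde v$ for all $z$. Stack these equations at a point of $O'$ where $\nabla v$ has rank $J$. The left side has rank $J$, so $\nabla\tilde v$ has rank $J$ and the same kernel as $\nabla v$. The inclusion $\ker\nabla v\subset\ker\nabla\tilde v$ extends by continuity to every point of $O$ where $\nabla v$ has rank $J$.

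\medskip
\emph{Part (ii).} At any fixed $\omega_0$, generically $\partial_cK_1\ne0$. If A-5 fails, apply Lemma \ref{nonid} to a common factor.

If $k\le J$, then generically $\nabla v(\omega_0)$ is injective on each of the $k$-dimensional spaces $\ker\nabla r_z(\omega_0)$. Each $(v,r_z)$ is then an immersion, so every smooth function of $\omega$ is locally a smooth function of $(v,r_z)$. Apply Lemma \ref{nonid} with $\zeta$ equal to the first component of $r_1$ and $\chi_1(c,u)=u_1$.

If $LM\le J$, then generically the stacked matrix $(\partial_cK_z)_z$ has rank $LM$ at $\omega_0$. Take a smooth $\chi(c,u)$ supported near $(v(\omega_0),r_1(\omega_0))$, with $\chi=0$ and $\partial_u\chi\ne0$ at that point. Obtain $\tilde K$ by adding a small multiple of $\chi$ to the first component of $K_1$. By the implicit function theorem, the equations $\tilde K_z(\tilde v,r_z)=m_z$ have a smooth solution near $\omega_0$ with $\tilde v(\omega_0)=v(\omega_0)$. By \eqref{dec}, $\tilde\theta_1(\omega_0)\ne\theta_1(\omega_0)$.

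\medskip
\emph{Part (iii).} Choose the countable dense set, and the point $\omega_0$ of part (ii), inside the dense open set where the $r_z$ are distinct. Polynomials of degree $L(\ell+1)$ can take arbitrary $\ell$-jets at $L$ distinct points. So (b), (c) and the conditions used in part (ii) remain generic when the $K_z$ are equal. In part (ii) the changes to $K_1,\dots,K_L$ are supported near distinct values of $u$. They can therefore all be made to one common function.
\end{proof}

Theorem \ref{main} does not say whether a given structure is identified. That can be decided from observables when the outcome probabilities can be inverted for the indices.

\assume{A-6} For every $z$ and every point of $\Omega$, the restriction of $\nabla m_z$ to $\ker\nabla r_z$ has rank $J$.

\medskip
On $\ker\nabla r_z$ we have $\nabla m_z=\partial_cK_z\nabla v$. So A-6 says that $\partial_cK_z$ is injective and that $\nabla v$ maps $\ker\nabla r_z$ onto $\R^J$. The first property is a pointwise version of the invertibility condition of Chen, Khan and Tang (2020). It implies
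\begin{equation}
\Delta_z\equiv\ker\nabla m_z\cap\ker\nabla r_z=\ker\nabla v\cap\ker\nabla r_z .\label{delta}
\end{equation}
These $k-J$ directions are the infinitesimal matches available when $Z=z$. Let $\mathcal L(\omega)$ be the span at $\omega$ of the smooth vector fields tangent to some $\Delta_z$, together with all their iterated brackets. This space is determined by the data.

\begin{theorem}\label{rank}
Under A-1 to A-4 and A-6, $\theta$ is identified on every open subset of $\Omega$ if and only if
\begin{equation}
\dim\mathcal L(\omega)=k+p-J\label{rc}
\end{equation}
on a dense subset of $\Omega$. Where \eqref{rc} holds, for each $z$ and $e\in\R^p$ there is a vector $\tau\in\ker\nabla r_z$ with $\tau-(0,e)\in\mathcal L$. For any such vector, $\theta_ze=\nabla m_z\,\tau$.
\end{theorem}

\begin{proof}
By \eqref{delta}, $\mathcal L\subset\ker\nabla v$, and equality holds exactly under \eqref{rc}. Then $\tau$ exists because $\nabla v$ maps $\ker\nabla r_z$ onto $\R^J$. Since A-6 concerns observables, every rival also satisfies \eqref{delta}. Hence $\mathcal L\subset\ker\nabla\tilde v$, and
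\[
\nabla m_z\,\tau=\partial_c\tilde K_z\nabla\tilde v\,\tau=\partial_c\tilde K_z\,\partial_d\tilde v\,e=\tilde\theta_ze .
\]
This proves the formula. By continuity it also proves sufficiency and the inclusion $\ker\nabla v\subset\ker\nabla\tilde v$.

Conversely, suppose \eqref{rc} fails throughout an open set. On a smaller open set, $\mathcal L$ has constant dimension below $n-J$ and is closed under brackets. By the Frobenius theorem there is a local function $\zeta$, annihilated by $\mathcal L$, whose gradient is not in the row space of $\nabla v$. Each $(v,r_z)$ is a submersion with fibers tangent to $\Delta_z$. So locally $\zeta=\chi_z(v,r_z)$, and $\partial_u\chi_z\ne0$. Lemma \ref{nonid} applies.
\end{proof}

\begin{corollary}\label{allK}
Let A-1 to A-5 hold and $k>J$. Fix any $K$ for which every $\partial_cK_z$ is injective everywhere. Then for generic $v$, $\theta$ is identified on every open subset of $\Omega$.
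\end{corollary}

\begin{proof}
Since $L\ge2$, Theorem \ref{main}(i) applies with $M=J$. By Fubini's theorem, for generic $v$ there is some $K^*$ under which $\theta$ is identified on every open set and A-6 holds on a dense open set $\Omega^*$. By Theorem \ref{rank}, \eqref{rc} holds on a dense subset of $\Omega^*$. The given $K$ also satisfies A-6 on $\Omega^*$, and by \eqref{delta} it has the same $\mathcal L$. Apply Theorem \ref{rank} on $\Omega^*$ and use continuity.
\end{proof}

Finite changes in the dose require a support condition, as they do in Vytlacil and Yildiz (2007). Fix $\omega=(x,d)\in\Omega$, $z$ and $d'$. Suppose that $(x,d')$ is joined to a point $\omega^\dagger$ with $r_z(\omega^\dagger)=r_z(\omega)$ by a smooth path in $\Omega$, along which $v$ is constant and $\nabla v$ has rank $J$. Then \eqref{cf} gives
\begin{equation}
\mu_z(d'\mid\omega)=m_z(\omega^\dagger).\label{finite}
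\end{equation}
In the identified cases of Theorems \ref{main} and \ref{rank}, the index of every rival on $\Omega$ is constant along the same path. So every rival satisfies \eqref{finite}, and $\mu_z(d'\mid\omega)$ is identified. If the support condition holds for almost every $(d,z)$ given $X=x$, averaging identifies the distribution of $Y_{d'}$ given $X=x$.

\section{Examples}\label{sec:ex}

\noindent\textbf{Example 1. (Additive first stage)}
Let $D=\pi_Z(X)+U$, so that $r_z=d-\pi_z(x)$. Then A-5 fails if and only if there is a vector $a\ne0$ such that, on some open set of covariate values,
\begin{equation}
a'\big(\pi_z(x)-\pi_1(x)\big)\text{ is constant in }x\text{ for every }z.\label{inter}
\end{equation}
Indeed, under \eqref{inter} the function $a'r_1$ is a common factor. Conversely, let $\chi_1(r_1)$ be a common factor. Applying the fields $T_{z,i}$ to it gives $\partial_u\chi_1(u)\,\partial_x(\pi_z-\pi_1)(x)=0$ on an open set of pairs $(x,u)$. Fixing $u$ gives \eqref{inter}.

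Thus A-5 is the local form of the rank condition for a \emph{linear} model that uses interactions between $Z$ and functions of $X$ as instruments. Under \eqref{order}, it generically suffices for the nonparametric model \eqref{out} as well.

\bigskip
\noindent\textbf{Example 2. (Binary response with many endogenous regressors)}
Let $Y=1\{v(X,D)\ge\varepsilon\}$, where the distribution function of $\varepsilon$ given $(U,Z)$ is smooth and has a positive density. Here $J=M=1$, so \eqref{order} asks for two covariates and a binary instrument.

For a concrete case, let $\Omega=\R^{2+p}$ and $v=x_1+\gamma'd$. The researcher does not know that $v$ is linear. Let $D=U$ when $Z=1$ and $D=\pi(X_2)+U$ when $Z=2$, with $\pi(t)=(t,t^2,\dots,t^p)$. Put $B_i=\partial/\partial d_i-\gamma_i\,\partial/\partial x_1$. Then $\Delta_1$ and $\Delta_2$ are spanned by
\[
\xi_1=\frac{\partial}{\partial x_2},\qquad \xi_2=\frac{\partial}{\partial x_2}+\sum_{i=1}^p\pi_i'(x_2)B_i .
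\]
Bracketing $\xi_2-\xi_1$ repeatedly with $\xi_1$ gives $\sum_i\pi_i^{(j)}B_i$ for $j=1,\dots,p$. The matrix $(\pi_i^{(j)})$ is triangular with a nonzero diagonal, so \eqref{rc} holds everywhere. The support condition holds with $\omega^\dagger=(x_1+\gamma'(d'-d),x_2,d)$. The entire dose response function is therefore identified, for every $p$ and $\gamma$.

Some nonlinearity is needed. If $v$ and the first stage are all linear, the spaces $\Delta_z$ are constant and brackets add nothing. Then \eqref{rc} requires $(L-1)(k-J)\ge p$, an order condition of the usual kind. So the word generic cannot be removed from Theorem \ref{main}.

\bigskip
\noindent\textbf{Example 3. (Heteroskedastic, multinomial and Roy outcomes)}
These are the three leading examples of Chen, Khan and Tang (2020). Assume A-3 and that $\varepsilon$ has a positive continuous density given $(U,Z)$.

For the continuous outcome $v_1+e^{v_2}\varepsilon$, two cutoffs $y_1<y_2$ determine $(y_j-c_1)e^{-c_2}$ for $j=1,2$, and hence $c$. The Jacobian of this map is nonsingular. For multinomial choice with utilities $v_j+\varepsilon_j$ and an outside option, $\partial_cK_z$ is strictly diagonally dominant. In the two-sector Roy model, fix a wage cutoff $y$ and record the sector only when the wage exceeds $y$. The result is a multinomial choice whose outside option has utility $y$.

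In each case $\partial_cK_z$ is injective, and Corollary \ref{allK} applies. Under A-5, a binary instrument and $J+1$ covariates suffice for generic $v$, whatever the number of treatments.

\bigskip
\noindent\textbf{Example 4. (A binary outcome with two indices)}
Let $Y=1\{v_1(X,D)\ge\varepsilon_1,\ v_2(X,D)\ge\varepsilon_2\}$, as when a job must be both offered and accepted. One probability cannot be inverted for two indices, so A-6 fails. Here $K_z(\cdot,u)$ is the conditional distribution function of $(\varepsilon_1,\varepsilon_2)$. If its density is positive, a small smooth perturbation with compact support is again a distribution function. When the indices and controls are bounded on a bounded $\Omega$, the small perturbations in Theorem \ref{main} therefore stay within this model. With three covariates and A-5, a three-valued instrument generically identifies $\theta$ on every open set, and a binary instrument does not.

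\section{Extension}\label{sec:ext}

So far the control variable has been known. With several treatments this is a real restriction. If they are chosen jointly, each may depend on every component of $U$, and the distribution of $(D,X,Z)$ does not determine $r_z$. We now show that the distribution of the outcome can make up for this. Replace A-4 by the following.

\assume{A-4$'$} The functions $r_z$ are unknown. Given $Z=z$, $U$ has an unknown smooth positive density $f_z$.

\medskip
A rival on $O$ is now a collection $(\tilde v,\tilde K,\tilde r,\tilde f)$ that satisfies A-1, A-3 and A-4$'$ and reproduces both $m_z$ and the conditional density of $D$ on $O$. That is, for every $z$,
\begin{equation}
K_z(v,r_z)=\tilde K_z(\tilde v,\tilde r_z),\qquad f_z(r_z)\,|\det\partial_dr_z|=\tilde f_z(\tilde r_z)\,|\det\partial_d\tilde r_z| .\label{both}
\end{equation}
Genericity now covers the first stage too. Let $\Omega$ have compact closure inside the domain of the $r_z$. Add to each $r_z$ a vector of polynomials multiplied by a fixed smooth cutoff that has compact support in that domain and equals one on $\Omega$. We restrict these coefficients to a small neighborhood of zero, so that $r_z(x,\cdot)$ remains invertible.

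\begin{theorem}\label{unknown}
Maintain A-1 to A-3 and A-4$'$, with $\Omega$ as above. If
\[
k>J\qquad\text{and}\qquad(L-1)(M-p+1)\ge J,
\]
then for generic $(v,K,r)$, $\theta$ is identified on every open subset of $\Omega$.
\end{theorem}

\begin{proof}
The second inequality implies $L\ge2$ and $M\ge p$. Put $N=J+Lp$. For $i\le p$, let $e_i$ be the $i$th unit vector of $\R^p$, and define a linear map on $\R^N$ by
\[
A_i(a,b_1,\dots,b_L)=\Big(\partial_cK_z\,a+\partial_uK_z\,b_z,\ \ e_i'(\partial_dr_z)^{-1}b_z\Big)_{z=1}^L .
\]
Define $\tilde A_i$ in the same way for a rival. We claim that, generically, three properties hold at every point of a countable dense set.
\begin{enumerate}
\item[(a)] Each $\partial_uK_z$ is injective.
\item[(b)] For all $i$ and $z$: if every block of $A_i(a,b)$ other than block $z$ vanishes, then $a=0$ and $b_{z'}=0$ for $z'\ne z$.
\item[(c)] For every rival near the point and every $i$, the matrix $[A_i,\tilde A_i]$ has rank at most $N$.
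\end{enumerate}
Property (a) is generic because $M\ge p$. For (b), the last entry of block $z'$ confines $b_{z'}$ to a hyperplane. The quotient of $\R^M$ by the image of that hyperplane under $\partial_uK_{z'}$ has dimension $M-p+1$. So each of the $L-1$ blocks imposes $M-p+1$ linear restrictions on $a$, and these are arbitrary as $\partial_cK_{z'}$ varies. Generically they force $a=0$, and then $b_{z'}=0$ by (a).

For (c), take $y=(v,r_1,\dots,r_L)$ in Lemma \ref{count}, and let $\tilde y$ be its counterpart in the rival. The outer functions $K_z,\tilde K_z,f_z,\tilde f_z$ have at most $J+p<n$ arguments. The signs of the determinants in \eqref{both} are locally constant and can be absorbed into $\tilde f_z$. Differentiate the first group of equations in $d_i$. The derivative of $\det P$ in its $i$th column is $(\det P)\,e_i'P^{-1}$. So, up to nonzero row factors, the Jacobian of the system with respect to $\partial(y,\tilde y)/\partial d_i$ is $[A_i,-\tilde A_i]$. Applying Lemma \ref{count} to each subsystem of $N+1$ equations gives (c).

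By (a) and (b), $A_i$ has rank $N$. By (c), the range of $\tilde A_i$ lies in the range of $A_i$. Fix $z$ and $e\in\R^p$. Apply $\tilde A_i$ to the vector whose only nonzero part is $\tilde b_z=\partial_d\tilde r_z\,e$. The image equals $A_i(a,b)$ for some $(a,b)$, and (b) gives $a=0$. Hence
\[
\partial_uK_z\,b_z=\partial_u\tilde K_z\,\partial_d\tilde r_z\,e,\qquad e_i'(\partial_dr_z)^{-1}b_z=e_i'e .
\]
By (a), the first equation determines $b_z$, which therefore does not depend on $i$. The second equation then holds for every $i$, so $b_z=\partial_dr_z\,e$. We conclude that
\[
\partial_uK_z\,\partial_dr_z=\partial_u\tilde K_z\,\partial_d\tilde r_z .
\]
The selection terms in \eqref{dec} agree on a dense set, and hence everywhere by continuity. So $\tilde\theta=\theta$.
\end{proof}

For a continuous outcome, $M$ is at the researcher's disposal. A binary instrument, $J+1$ covariates and $J+p-1$ cutoffs then generically suffice, with no monotonicity in either \eqref{out} or \eqref{first}. We do not claim that the second inequality in Theorem \ref{unknown} is necessary.

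\section{Estimation}\label{sec:est}

Return to A-4 and the invertible case A-6. Condition \eqref{rc} can involve derivatives of high order, which might suggest that the problem is badly ill-posed. For finite changes in the dose it is not. The brackets only guarantee that a finite chain of matches exists, and the chain can be estimated without taking any derivative.

Fix $\omega=(x,d)\in\Omega$, $z$, and $d'$ with $(x,d')\in\Omega$. Let $S_{z'}=(m_{z'},r_{z'})$. Let $\hat S_{z'}=(\hat m_{z'},\hat r_{z'})$ be any estimators of these reduced forms, with uniform error
\[
\eta=\max_{z'}\sup_\Omega|\hat S_{z'}-S_{z'}| .
\]
A chain of length $H$ consists of $\omega_0=(x,d')$, points $\omega_1,\dots,\omega_H\in\Omega$, and instrument values $z_1,\dots,z_H$. Its estimated mismatch is
\[
\hat C=\sum_{j=1}^H\big|\hat S_{z_j}(\omega_j)-\hat S_{z_j}(\omega_{j-1})\big|+\big|\hat r_z(\omega_H)-\hat r_z(\omega)\big| .
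\]
Choose a chain that minimizes $\hat C$, up to a numerical error of at most $\eta$. The estimator of $\mu_z(d'\mid\omega)$ is $\hat\mu=\hat m_z(\omega_H)$.

\begin{theorem}\label{est}
Maintain A-1 to A-4 and A-6. Let $V$ be the connected component through $(x,d')$ of the level set of $v$ in $\Omega$. Suppose that \eqref{rc} holds at every point of $V$, and that $V$ contains a point $\omega^\dagger$ with $r_z(\omega^\dagger)=r_z(\omega)$. Suppose also that on $v(\Omega)\times r_{z'}(\Omega)$ each $K_{z'}$ is Lipschitz with constant $B$ and satisfies
\[
|K_{z'}(c,u)-K_{z'}(c',u)|\ge b\,|c-c'|
\]
for some $b>0$. Then there is a finite $H_0$, not depending on the sample, such that for all $H\ge H_0$,
\[
|\hat\mu-\mu_z(d'\mid\omega)|\le C_0(H+1)\,\eta ,
\]
where $C_0$ depends only on $b$ and $B$.
\end{theorem}

\begin{proof}
We use the Chow--Rashevskii theorem (Chow, 1939). It states that if a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral curves of the family. Apply it on $V$ to the fields tangent to the spaces $\Delta_{z'}$. The function $S_{z'}$ is constant along curves tangent to $\Delta_{z'}$. So there is a chain of some length $H_0$ from $(x,d')$ to $\omega^\dagger$ whose true mismatch is zero. Repeating points extends it to any length $H\ge H_0$.

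For every chain, the true and estimated mismatches differ by at most $2(H+1)\eta$. The chosen chain therefore has true mismatch at most $5(H+1)\eta$. For each of its links,
\[
b\,|v(\omega_j)-v(\omega_{j-1})|\le|m_{z_j}(\omega_j)-m_{z_j}(\omega_{j-1})|+B\,|r_{z_j}(\omega_j)-r_{z_j}(\omega_{j-1})| .
\]
Summing over the links gives $|v(\omega_H)-v(x,d')|\le5b^{-1}(1+B)(H+1)\eta$. Finally, by \eqref{cf} and \eqref{red},
\[
|\hat\mu-\mu_z(d'\mid\omega)|\le\eta+B\,|v(\omega_H)-v(x,d')|+B\,|r_z(\omega_H)-r_z(\omega)| ,
\]
and the last term is at most $5B(H+1)\eta$.
\end{proof}

The counterfactual is thus estimated at the uniform rate of the reduced form. If no bound on $H_0$ is known, $H$ can grow arbitrarily slowly with the sample size, at the cost of the same factor in the rate.

\section{Conclusion}

In smooth weakly separable models, a discrete instrument can identify the effects of arbitrarily many continuous treatments. Given a control variable, generic identification on every open set holds exactly when $k>J$, $LM>J$ and the controls have no common factor. With more outcome categories, the control variable need not be known.

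Several questions remain. The negative part of Theorem \ref{main} concerns outcome data from small sets. With a valid instrument and the whole support, fixed point arguments may identify more. The estimator covers only the invertible case with a known control, and we have not derived its limiting distribution. Finally, all the results assume that the first stage is invertible in its errors, which excludes general random coefficient first stages.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Altonji, J. G., and R. L. Matzkin (2005): ``Cross Section and Panel Data Estimators for Nonseparable Models with Endogenous Regressors,'' \emph{Econometrica}, 73, 1053--1102.
\item Blundell, R. W., and J. L. Powell (2004): ``Endogeneity in Semiparametric Binary Response Models,'' \emph{Review of Economic Studies}, 71, 655--679.
\item Bochnak, J., M. Coste, and M.-F. Roy (1998): \emph{Real Algebraic Geometry}. Springer.
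\item Bruneel-Zupanc, C., and J. Beyhum (2024): ``Identification with Possibly Invalid IVs,'' arXiv:2401.03990.
\item Caetano, C., and J. C. Escanciano (2021): ``Identifying Multiple Marginal Effects with a Single Instrument,'' \emph{Econometric Theory}, 37, 464--494.
\item Chen, S., S. Khan, and X. Tang (2020): ``Dummy Endogenous Variables in Weakly Separable Multiple Index Models without Monotonicity,'' arXiv preprint. Revised as ``Endogeneity in Weakly Separable Models without Monotonicity,'' arXiv:2208.05047.
\item Chow, W.-L. (1939): ``\"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung,'' \emph{Mathematische Annalen}, 117, 98--105.
\item D'Haultf{\oe}uille, X., and P. F\'evrier (2015): ``Identification of Nonseparable Triangular Models with Discrete Instruments,'' \emph{Econometrica}, 83, 1199--1210.
\item Florens, J.-P., J. J. Heckman, C. Meghir, and E. Vytlacil (2008): ``Identification of Treatment Effects Using Control Functions in Models with Continuous, Endogenous Treatment and Heterogeneous Effects,'' \emph{Econometrica}, 76, 1191--1206.
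\item Gunsilius, F. (2023): ``A Condition for the Identification of Multivariate Models with Binary Instruments,'' \emph{Journal of Econometrics}, 235, 220--238. With corrigendum and addendum, arXiv:2607.01429.
\item Hilbert, D. (1902): ``Mathematical Problems,'' \emph{Bulletin of the American Mathematical Society}, 8, 437--479.
\item Hunt, B. R., T. Sauer, and J. A. Yorke (1992): ``Prevalence: A Translation-Invariant `Almost Every' on Infinite-Dimensional Spaces,'' \emph{Bulletin of the American Mathematical Society}, 27, 217--238.
\item Imbens, G. W., and W. K. Newey (2009): ``Identification and Estimation of Triangular Simultaneous Equations Models without Additivity,'' \emph{Econometrica}, 77, 1481--1512.
\item Ishihara, T. (2021): ``Partial Identification of Nonseparable Models Using Binary Instruments,'' \emph{Econometric Theory}, 37, 817--848.
\item Masten, M. A., and A. Torgovitsky (2016): ``Identification of Instrumental Variable Correlated Random Coefficients Models,'' \emph{Review of Economics and Statistics}, 98, 1001--1005.
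\item Newey, W. K., J. L. Powell, and F. Vella (1999): ``Nonparametric Estimation of Triangular Simultaneous Equations Models,'' \emph{Econometrica}, 67, 565--603.
\item Newey, W. K., and S. Stouli (2021): ``Control Variables, Discrete Instruments, and Identification of Structural Functions,'' \emph{Journal of Econometrics}, 222, 73--88.
\item Torgovitsky, A. (2015): ``Identification of Nonseparable Models Using Instruments with Small Support,'' \emph{Econometrica}, 83, 1185--1197.
\item Vytlacil, E., and N. Yildiz (2007): ``Dummy Endogenous Variables in Weakly Separable Models,'' \emph{Econometrica}, 75, 757--779.
\end{list}}

\end{document}
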